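# Accelerated Rank-one Riemannian Subspace Descent for Geodesically Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that rank-one updates suffice for accelerated optimization over $n\times n$ symmetric positive definite (SPD) matrices, and that they reduce the cost of negative curvature. Let the objective be geodesically smooth and strongly convex, with condition number $\kappa$, on a ball of radius $4R/3$ about the initial point, and let its minimizer lie within distance $R$. With high probability, the proposed algorithm reaches accuracy $\epsilon$ after
$$\tilde O\big(n\sqrt{\kappa}\,\log(1/\epsilon)+n^{3/4}\sqrt{\kappa R}\big)$$
rank-one updates. Each update uses one function value and $O(\log n)$ gradient–vector products. If these cost $O(n^2)$ flops, the total work in exact arithmetic is $\tilde O(n^2)$ times the displayed bound. The previous bound for rank-one descent was $O(n\kappa\log(1/\epsilon))$ updates. Compared with the flop counts of known accelerated Riemannian methods, the curvature factor falls from $\sqrt{1+R}$ to $\sqrt{1+R/\sqrt n}$. In particular, the Euclidean accelerated rate is attained, up to logarithms, whenever $R=O(\sqrt n)$. We also treat convex objectives that are not strongly convex, prove a trade-off between full and rank-one steps, and apply the results to a family of nonlinear matrix equations.

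## I. Introduction

Many nonlinear matrix equations with an SPD unknown are the stationarity conditions of a problem
$$\min_{X\in\mathbb P^n} f(X), \tag{1}$$
where $\mathbb P^n$ is the SPD manifold with the affine-invariant metric. With classical dense linear algebra, a step of Riemannian gradient descent (RGD) costs $O(n^3)$ flops. Darmwal and Rajawat [1] introduced rank-one Riemannian subspace descent (R1RSD), whose steps cost only $O(n^2\log n)$ flops for objectives built from standard matrix operations. For geodesically smooth and strongly convex $f$, and under a spectral gap assumption, they obtained a bound of $O(n\kappa\log(1/\epsilon))$ iterations. As they note, the resulting total work is slightly larger than that of RGD.

This leaves the question of whether rank-one steps can lower the total work. There are two obstacles. First, momentum has full rank, so the usual extrapolation step costs $O(n^3)$ flops. Second, negative curvature impedes acceleration: the known accelerated rates deteriorate with the distance $R$ to the minimizer, and some deterioration is unavoidable [8], [9].

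We address both obstacles through one estimate. On $\mathbb P^n$, the error caused by curvature is bounded in the *trace norm*, with no dependence on $n$ (Lemma 1). It therefore has little effect on a momentum of small *spectral norm*. We keep the spectral norm small by using a kinetic energy under which the large eigen-components of the momentum move faster than the rest. Greedy rank-one descent simulates the resulting motion efficiently.

The contributions are as follows. All concern objectives that are geodesically convex and smooth on a ball, as specified in Section IV.

- For strongly convex objectives, we obtain the iteration and flop bounds in the abstract (Theorem 2). Smoothness is needed only along rank-one directions, and no spectral gap is assumed. The assumptions force $R=O(\kappa)$, so up to logarithms the gain over [1] is at least $\min\{\sqrt\kappa,n^{1/4}\}$.
- For $L$-smooth convex objectives, the same method applies with $\kappa$ replaced by $1+R+LR^2/\epsilon$ (Theorem 1).
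- If about $m$ rank-one steps accompany each full gradient step, the curvature factor in the number of full steps is $\sqrt{1+R/\sqrt m}$ (Theorem 3).
- For a family that includes Tyler's equation and the Brascamp–Lieb equation, convexity and smoothness hold globally, so the convex bound applies to every solvable instance (Section V).

### A. Related Work

Subspace and coordinate methods on $\mathbb P^n$ were developed in [1]–[3], with unaccelerated rates. RGD was analyzed in [4]. Kim and Yang [5] gave an accelerated method under the assumption that its iterates stay in a prescribed ball. Criscitiello and Boumal [7, Table 1] observed that a larger step size improves its rate to $\sqrt{(1+R)\kappa}$. Martínez-Rubio and Pokutta [6] removed the assumption on the iterates at the price of a larger curvature factor. Table I compares these bounds.

**Table I.** Bounds for strongly convex instances of (1), with classical matrix multiplication and all logarithms omitted.

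| Algorithm | Iterations | Total flops |
|---|---|---|
| RGD [4] | $\kappa$ | $n^3\kappa$ |
| R1RSD [1] | $n\kappa$ | $n^3\kappa$ |
| [6], with a projection oracle | $(1+R)\sqrt\kappa$ | $n^3(1+R)\sqrt\kappa$ |
| [5], [7], assuming bounded iterates | $\sqrt{(1+R)\kappa}$ | $n^3\sqrt{(1+R)\kappa}$ |
| Proposed | $n\sqrt{(1+R/\sqrt n)\kappa}$ | $n^3\sqrt{(1+R/\sqrt n)\kappa}$ |

Hamilton and Moitra [8] and Criscitiello and Boumal [9] showed that negative curvature obstructs acceleration. On $\mathbb P^n$, deterministic first-order methods need $\tilde\Omega(\kappa/n)$ queries when $R=\Theta(\kappa)$ and $\kappa\ge1000n$ [9, Sec. 1.3]. Curvature-free acceleration is known for the smaller class of horospherically convex functions [10]. We prove no new lower bound.

Several ingredients come from earlier work. Accelerating a simple method by applying it to a sequence of subproblems is the idea of Catalyst [11]. It is used on manifolds in [6], together with successive minimization over small balls. Implicit steps with non-quadratic kinetic energies appear in [12], restarted conservative dynamics in [13], and dry friction in [14]. The role of the Hessian of the squared distance in Riemannian momentum dynamics is identified in [15]. The new elements here are the pairing of the trace-norm estimate with a spectrally bounded momentum, and its realization by rank-one updates.

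## II. Notation and Background

### A. Notation

Throughout, $n\ge2$. The space $\mathbb S^n$ of symmetric matrices has inner product $\langle V,W\rangle=\operatorname{tr}(VW)$. Schatten norms are written $\|\cdot\|_q$. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ is the spectral norm, and we write $\|\cdot\|_F$ for the Frobenius norm. The Riemannian distance is $d$, and $\mathcal B(X,r)$ is a closed geodesic ball. Balls are geodesically convex. Convexity of functions on $\mathbb P^n$ always means geodesic convexity.

### B. Background on manifold optimization

A *frame* at $X$ is a matrix $B$ with $BB^{\mathsf T}=X$. In this frame, $V\in\mathbb S^n$ represents the tangent vector $BVB^{\mathsf T}$, whose length is $\|V\|_F$. The corresponding geodesic is $\gamma(t)=Be^{tV}B^{\mathsf T}$. Parallel vector fields along $\gamma$ have constant coordinates in the *parallel frame* $Be^{tV/2}$. With $\operatorname{grad}f$ the Euclidean gradient, we write
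$$\nabla f=B^{\mathsf T}\operatorname{grad}f(X)\,B,\qquad \operatorname{Hess}f[V,V]=(f\circ\gamma)''(0).$$
A change of frame conjugates all coordinates by one orthogonal matrix. Inner products and eigenvalues therefore do not depend on the frame.

For $Y\in\mathbb P^n$, put $\Lambda_Y(X)=\log(B^{\mathsf T}Y^{-1}B)$. Then $Y=Be^{-\Lambda_Y}B^{\mathsf T}$ and $\|\Lambda_Y\|_F=d(X,Y)$. A convex $f$ satisfies
$$f(X)-f(Y)\le\langle\nabla f(X),\Lambda_Y(X)\rangle. \tag{2}$$

In a flat space, $\Lambda_Y$ would change at rate $V$ along $\gamma$. The first lemma bounds the deviation from this.

**Lemma 1.** *Along $\gamma$, in the parallel frame, $\Lambda=\Lambda_Y$ satisfies $\dot\Lambda=\mathcal HV$. In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$,*
$$(\mathcal HV)_{ij}=h_{ij}V_{ij},\qquad 1\le h_{ij}\le1+\tfrac12|\lambda_i-\lambda_j|.$$
*Moreover,*
$$\|\mathcal HV-V\|_1\le d(X,Y)\,\|V\|_F. \tag{3}$$

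*Proof.* The matrix $T=e^\Lambda$ satisfies $\dot T=(VT+TV)/2$. The divided-difference formula for the derivative of the logarithm gives
$$h_{ij}=\frac{\lambda_i-\lambda_j}{e^{\lambda_i}-e^{\lambda_j}}\cdot\frac{e^{\lambda_i}+e^{\lambda_j}}2=x\coth x,\qquad x=\frac{\lambda_i-\lambda_j}2,$$
and $1\le x\coth x\le1+|x|$. A symmetric $W$ with $\|W\|_\infty\le1$ has rows of length at most one. Hence
$$|\langle W,\mathcal HV-V\rangle|\le\sum_i|\lambda_i|\sum_j|W_{ij}||V_{ij}|\le\sum_i|\lambda_i|\Big(\sum_jV_{ij}^2\Big)^{1/2}\le\|\Lambda\|_F\|V\|_F .$$
Duality gives (3). ∎

In particular, $\frac12d(\cdot,Y)^2$ has gradient $\Lambda_Y$, and its Hessian $\mathcal H$ has eigenvalues in $[1,\,1+d(\cdot,Y)/\sqrt2]$.

## III. Accelerated Rank-one Subspace Descent Algorithm

The algorithm has a parameter $m\in\{1,\dots,n\}$. For $m=n$ it uses only the rank-one geodesic update of [1],
$$X\leftarrow Be^{t\,yy^{\mathsf T}}B^{\mathsf T}=X+(e^t-1)(By)(By)^{\mathsf T},\qquad\|y\|=1. \tag{4}$$
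For $m<n$ it also takes occasional full gradient steps.

### A. Subspace selection

Adding a two-dimensional Rayleigh–Ritz step to the power method removes the need for a spectral gap. The argument is standard; compare [17].

**Lemma 2.** *For $G\in\mathbb S^n$, one can compute from $O(\log n)$ products with $G$ a unit vector $y$ such that $|y^{\mathsf T}Gy|\ge\|G\|_\infty/2$ with probability at least $1/2$.*

*Proof.* Assume $G\ne0$. Draw $u$ uniformly from the unit sphere, and let $c$ be its component along a dominant eigenvector. Since $\Pr(|c|\le t)\le t\sqrt n$, we have $|c|\ge1/(2\sqrt n)$ with probability at least $1/2$.

The numbers $a_j=\|G^ju\|$ satisfy $a_j^2\le a_{j-1}a_{j+1}$. For $j=\lceil\log_2(2\sqrt n)\rceil$, it follows on this event that
$$a_j/a_{j-1}\ge a_j^{1/j}\ge\|G\|_\infty|c|^{1/j}\ge\|G\|_\infty/2.$$
Let $w=G^{j-1}u/a_{j-1}$. The compression of $G$ to $\operatorname{span}\{w,Gw\}$ has norm at least $\|Gw\|=a_j/a_{j-1}$. Take $y$ to be its dominant eigenvector. ∎

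### B. Momentum

The momentum $P\in\mathbb S^n$ is never added to the iterate. Instead, it tilts the objective. In a flat space the tilt would be a linear function. Here we use a Busemann function [16, Ch. II.10].

Let $P$ be given in a frame $B$ at $Y$. Rotate the frame so that $P=\operatorname{diag}(p_1,\dots,p_n)$ with $p_1\le\dots\le p_n$. Let $C$ be the lower Cholesky factor of $B^{-1}XB^{-\mathsf T}$, and define
$$b_{Y,P}(X)=-\sum_ip_i\log C_{ii}^2 .$$

**Lemma 3.** *We have $b_{Y,P}(Y)=0$. At every $X$, the gradient of $b_{Y,P}$ in the frame $BC$ is $-P$, and*
$$0\le\operatorname{Hess}b_{Y,P}[V,V]\le\|P\|_\infty\|V\|_F^2.$$

Next let $q=2\lceil\log_2n\rceil$, so that $\|P\|_\infty^2\le\|P\|_q^2\le2\|P\|_\infty^2$. For $M>0$, define the kinetic energy
$$\psi(P)=\frac{\|P\|_F^2+m\|P\|_q^2}{2M}, \tag{5}$$
and let $\psi^*$ be its convex conjugate on $\mathbb S^n$.

**Lemma 4.** *Let $U=\Lambda_Y(X)$ and $P=\nabla\psi^*(U)$. Then $U=\nabla\psi(P)$ and $\psi(P)=\psi^*(U)\le M\|U\|_F^2/2$. The function $\Psi=\psi^*\circ\Lambda_Y$ is $C^1$, with gradient $P$ at $X$. For $X\ne Y$,*
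$$\tfrac2q\,\psi^*(V)\le\operatorname{Hess}\Psi[V,V]\le(M+\|P\|_\infty)\|V\|_F^2 .$$

Both lemmas are proved in the Appendix.

### C. Stages and epochs

A *stage* tries to decrease $f$ by $\delta$ within distance $O(\rho)$ of the current point. It consists of at most $K$ *rounds*. Each round approximately minimizes the sum of $f$, a momentum tilt, a kinetic term and a friction term. In Algorithm 1, $L$ is the smoothness constant of $f$, and $\sigma_0$ is the error probability allowed per round.

**Algorithm 1: Stage$(f,L,\rho,\delta)$, acting on the current iterate $X$**

1. Set $Y_0=X$, $P_0=0$, and
$$K=\Big\lceil\sqrt{L\rho^2/\delta+\rho+1}\,\Big\rceil,\qquad M=\frac{K^2\delta}{\rho^2},\qquad N=\Big\lceil1024\,qm\ln\frac{384\,nK^2}{\sigma_0}\Big\rceil.$$
2. For $k=0,\dots,K-1$:
   - Define
   $$F_k=f+b_{Y_k,P_k}+\psi^*\circ\Lambda_{Y_k}+\frac\delta\rho\sqrt{d(\cdot,Y_k)^2+\rho^2/K^2}. \tag{6}$$
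   - Repeat $N$ times, with $G=\nabla F_k(X)$:
     - If $m<n$, then with probability $1/(2m)$ take $D=G/\|G\|_F$ (a *full step*; no move is made if $G=0$). In all other cases take $D=yy^{\mathsf T}$, with $y$ from Lemma 2.
     - Set $\lambda=\langle G,D\rangle$ and $t=-\operatorname{sign}(\lambda)\min\{|\lambda|/(16M),\rho\}$.
     - Update $X\leftarrow Be^{tD}B^{\mathsf T}$. If $f(X)\le f(Y_0)-\delta$, stop and report **success**.
   - Set $Y_{k+1}=X$ and $P_{k+1}=\nabla\psi^*(\Lambda_{Y_k}(X))$.
3. Stop and report **stall**.

An *epoch* halves a known bound $\Delta$ on the optimality gap of a $\mu$-strongly convex function. Epoch$(f,\mu,L,\Delta)$ sets
$$r=\sqrt{2\Delta/\mu},\qquad\zeta=\lceil r/\sqrt m\,\rceil,\qquad\rho=r/\zeta,\qquad\delta=\Delta/(208\zeta), \tag{7}$$
and runs stages until one stalls or $104\zeta$ have succeeded.

The full algorithm follows a regularization path. Let $f_\nu=f+\frac\nu2d(\cdot,X_0)^2$ and $\vartheta=10^{-3}$.

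**Algorithm 2: Accelerated R1RSD, with inputs $X_0,R,L,\mu\ge0,\epsilon$**

1. Set $X=X_0$ and $\nu=nL/(2\vartheta)$. Set $\nu_{\rm end}=\epsilon/R^2$ if $\mu=0$, and $\nu_{\rm end}=\vartheta\mu$ otherwise.
2. While $\nu>\nu_{\rm end}$, run Epoch$(f_\nu,\nu,L+\nu(1+R),\vartheta\nu R^2)$ and then multiply $\nu$ by $1-\vartheta/2$.
3. If $\mu>0$, set $\Delta=\vartheta\mu R^2$. While $\Delta>\epsilon$, run Epoch$(f,\mu,L,\Delta)$ and then halve $\Delta$.
4. Return $X$.

### D. Efficient updates

We count flops in exact arithmetic, with the usual conventions for eigenvalue computations. A symmetric eigendecomposition costs $O(n^3)$, and solving a scalar equation is charged $O(1)$ evaluations. Rounding errors are not analyzed.

At the start of round $k$, we diagonalize $P_k$ and form the rotated frame $B_k$ and its inverse, in $O(n^3)$ flops. During the round we maintain both factorizations
$$B_k^{-1}XB_k^{-\mathsf T}=CC^{\mathsf T}=Q\Sigma Q^{\mathsf T},$$
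and use the frame $B=B_kC$. The update (4) changes this matrix by rank one, so $C$ can be updated in $O(n^2)$ flops [18]. The new eigenvalues solve a secular equation, and $Q$ is multiplied by a Cauchy-like matrix [19]. This takes $O(n^2\log^2n)$ flops with fast Cauchy multiplication [20].

The gradients of the last three terms of (6) can then be applied to a vector in $O(n^2)$ flops:

- The tilt has the constant gradient $-P_k$.
- The friction gradient is a multiple of $\Lambda_{Y_k}=C^{-1}Q(\log\Sigma)Q^{\mathsf T}C$.
- The kinetic gradient is obtained by replacing the eigenvalues $\lambda_i$ of $\Lambda_{Y_k}$ by the solutions $p_i$ of $M\lambda_i=p_i+\tau p_i^{q-1}$. The scalar $\tau$ is determined by $\tau=m\|p\|_q^{2-q}$.

The regularizer in $f_\nu$ is handled in the same way, with a second eigendecomposition relative to $X_0$. Apart from the evaluations of $f$ and its gradient, a rank-one iteration therefore costs $O(n^2\log^2n)$ flops, and each round costs a further $O(n^3)$.

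## IV. Performance Analysis

Let $f$ be $C^2$ on $\mathbb P^n$, and put $\mathcal B_0=\mathcal B(X_0,4R/3)$. Call $D$ *admissible* if $\|D\|_F=1$ and, in the case $m=n$, $D$ has rank one.

**A1.** The function $f$ has a stationary point $X^\star$ with $d(X_0,X^\star)\le R$. On $\mathcal B_0$, $\operatorname{Hess}f[V,V]\ge\mu\|V\|_F^2$ for some $\mu\ge0$.

**A2.** On $\mathcal B_0$, $\operatorname{Hess}f[D,D]\le L$ for every admissible $D$.

**A3** (used only for flop counts). After an $O(n^3)$ setup, each of the following takes $O(n^2)$ flops: evaluating $f(X)$, applying $\operatorname{grad}f(X)$ to a vector, and updating the stored data after a rank-one change of $X$.

Assumption A3 is the computational setting of [1], with function values included. Restricting A1 and A2 to a ball is necessary when $\mu>0$, because no function is both smooth and strongly convex on all of $\mathbb P^n$ [9]; see also (14).

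We first analyze one stage. In Lemmas 5 and 6, assume that $\rho^2\le m$, and that $f$ is convex and satisfies the bound in A2 on $\mathcal D=\mathcal B(Y_0,5\rho)$. Put $\omega=\delta/\rho$ and $\ell_j=d(Y_{j-1},Y_j)$. We will establish the energy inequality
$$f(Y_k)+\psi(P_k)+\frac\omega2\sum_{j\le k}\ell_j\le f(Y_0)+\frac{k\delta}K . \tag{8}$$
Until the stage succeeds, $f(Y_k)>f(Y_0)-\delta$. In that case (8), (5) and $m\ge\rho^2$ imply
$$\psi(P_k)\le2\delta,\qquad\sum_{j\le k}\ell_j\le4\rho,\qquad\|P_k\|_F\le\frac{2K\delta}\rho,\qquad\|P_k\|_\infty\le\frac{2K\delta}{\rho^2}. \tag{9}$$

**Lemma 5.** *Suppose (8) holds at the start of round $k$. Then all iterates of that round lie in $\mathcal D$. With probability at least $1-\sigma_0$, the round ends either in success or with $\|\nabla F_k(Y_{k+1})\|_F\le\omega/2$.*

*Proof.* **Location of the iterates.** Write $X=B_ke^UB_k^{\mathsf T}$. Convexity of the tilt and Fenchel's inequality give
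$$b_{Y_k,P_k}(X)+\psi^*(U)\ge-\langle P_k,U\rangle+\psi^*(U)\ge-\psi(P_k).$$
Since $F_k(Y_k)=f(Y_k)+\delta/K$ and $k<K$, inequality (8) yields
$$F_k(Y_k)-F_k(X)+\omega\,d(X,Y_k)+\frac\omega2\sum_{j\le k}\ell_j\le f(Y_0)+\delta-f(X). \tag{10}$$
Before success, the right side is less than $2\delta$. If also $F_k(X)\le F_k(Y_k)$, it follows that $d(X,Y_0)\le4\rho$. The next step has length at most $\rho$, so it stays in $\mathcal D$.

**Descent.** On $\mathcal D$ we have $d(\cdot,Y_k)\le9\rho$. Along admissible directions, the Hessians of the four terms of (6) are bounded as follows.

- For $f$, the bound is $L\le M$.
- For the tilt, it is $\|P_k\|_\infty\le2M$, by (9).
- The gradient $P$ of the kinetic term satisfies $m\|P\|_\infty^2\le2M\psi(P)\le M^2(9\rho)^2$. Lemma 4 gives the bound $10M$.
- Put $s=(d(\cdot,Y_k)^2+\rho^2/K^2)^{1/2}$. The friction term has Hessian $\omega\langle\mathcal HV,V\rangle/s-\omega\langle\Lambda_{Y_k},V\rangle^2/s^3$. By Lemma 1 this is nonnegative, and it is at most $\omega(K/\rho+1)\le2M$ for unit $V$.

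The sum is below $16M$. A step with slope $\lambda$ therefore decreases $F_k$ by at least
$$\min\{\lambda^2/(32M),\,8M\rho^2\}\ge\min\{\lambda^2/(32M),\,8\delta\}. \tag{11}$$
By induction, $F_k$ is nonincreasing along the iterates, and they all lie in $\mathcal D$.

**Contraction.** All four terms of (6) are convex on $\mathcal D$. Integrating the lower bound of Lemma 4 along a geodesic in $\mathcal D$ gives
$$F_k(Be^VB^{\mathsf T})\ge F_k(X)+\langle G,V\rangle+\psi^*(V)/q .$$
This is valid even if the geodesic passes through $Y_k$, because $F_k$ is $C^1$. Minimizing the right side over $V$ shows that
$$F_k(X)-\min_{\mathcal D}F_k\le q\,\psi(G)\le\frac q{2M}\big(\|G\|_F^2+2m\|G\|_\infty^2\big). \tag{12}$$

Let $F^\circ=\max\{\min_{\mathcal D}F_k,\ F_k(Y_k)-3\delta\}$. Define $\Gamma=F_k(X)-F^\circ$ before success, and $\Gamma=0$ afterwards. By (10), $0\le\Gamma\le3\delta$. Before success, (12) leaves two cases.

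- *Case $\|G\|_\infty^2\ge M\Gamma/(2qm)$.* This always holds when $m=n$, since $\|G\|_F^2\le n\|G\|_\infty^2$. With probability at least $1/4$, the step has rank one and $\lambda^2\ge\|G\|_\infty^2/4$. By (11), $\Gamma$ then falls by at least $\Gamma/(256qm)$.
- *Case $m<n$ and $\|G\|_F^2\ge M\Gamma/q$.* With probability $1/(2m)$ the step is full, and $\Gamma$ falls by at least $\Gamma/(32q)$.

Each iteration thus multiplies $\mathbb E\Gamma$ by at most $1-1/(1024qm)$. By Markov's inequality and the choice of $N$, the final value satisfies $\Gamma\le\delta/(128nK^2)$ with probability at least $1-\sigma_0$.

Suppose that this holds and the stage has not succeeded. By (10), $F_k(X)>F_k(Y_k)-2\delta$, which forces $F^\circ=\min_{\mathcal D}F_k$. Apply (11) to one further, hypothetical step along an exact dominant eigenvector of $G$. That step stays in $\mathcal D$, so $\|G\|_\infty^2\le32M\Gamma$. Hence $\|G\|_F^2\le32nM\Gamma\le\omega^2/4$. ∎

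The next lemma is the source of the acceleration.

**Lemma 6.** *Suppose every round of a stage ends as described in Lemma 5. Then the output lies in $\mathcal D$. If the stage stalls, then $f(Y_K)\le f(Y_0)+\delta$ and*
$$f(Z)>f(Y_0)-103\,\delta\qquad\text{for all }Z\in\mathcal B(Y_0,\rho).$$

*Proof.* Consider a completed round $k$. Let $\gamma:[0,1]\to\mathbb P^n$ be the geodesic from $Y_k$ to $Y_{k+1}$, and work in its parallel frame. Its velocity is $U=\Lambda_{Y_k}(Y_{k+1})$, so $\|U\|_F=\ell_{k+1}$ and $U=\nabla\psi(P_{k+1})$.

Put $P(t)=-\nabla b_{Y_k,P_k}(\gamma(t))$. By Lemma 3, $P(0)=P_k$, and $P(t)$ has the same eigenvalues as $P_k$ for all $t$. Differentiating (6) gives
$$\nabla f(Y_{k+1})=P(1)-P_{k+1}+E, \tag{13}$$
where
$$E=\nabla F_k(Y_{k+1})-\frac{\omega U}{\sqrt{\ell_{k+1}^2+\rho^2/K^2}}.$$
Lemma 5 and the inequality $\ell^2/\sqrt{\ell^2+\eta^2}\ge\ell-\eta$ show that
$$\|E\|_F\le\tfrac32\omega,\qquad\langle E,U\rangle\le-\tfrac\omega2\ell_{k+1}+\delta/K.$$

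**Energy.** Convexity of $\psi$ gives $\langle P(1)-P_{k+1},U\rangle\le\psi(P_k)-\psi(P_{k+1})$. Together with (2) and (13), this yields
$$f(Y_{k+1})-f(Y_k)\le\psi(P_k)-\psi(P_{k+1})-\tfrac\omega2\ell_{k+1}+\delta/K .$$
Thus (8) follows by induction, and Lemma 5 applies to every round. If the stage stalls, then (8) and (9) hold for all $k\le K$. In particular, $f(Y_K)\le f(Y_0)+\delta$.

**Comparison with $Z$.** By (9), $\|\Lambda_Z\|_F\le5\rho$ along every segment $\gamma$. Lemma 3 and the trace-norm bound (3) give
$$\begin{aligned}\frac d{dt}\langle P(t),\Lambda_Z\rangle&=\langle P(t),U\rangle+\langle P(t),\mathcal HU-U\rangle-\operatorname{Hess}b_{Y_k,P_k}[U,\Lambda_Z]\\&\le\langle P(t),U\rangle+10\rho\,\|P_k\|_\infty\ell_{k+1}.\end{aligned}$$
By Fenchel's inequality and Lemma 4, $\langle P(t),U\rangle\le\psi(P_k)+\psi(P_{k+1})\le4\delta$.

Let $w_k=\langle P_k,\Lambda_Z(Y_k)\rangle$. Integrating over $t$, and then using (2), (9) and (13), we obtain
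$$f(Y_{k+1})-f(Z)\le w_k-w_{k+1}+4\delta+\frac{20K\delta}\rho\,\ell_{k+1}+\frac{15}2\delta .$$
Now $w_0=0$, and (9) gives $|w_K|\le10K\delta$ and $\sum_j\ell_j\le4\rho$. Averaging over $k$ yields
$$\frac1K\sum_{k=1}^Kf(Y_k)-f(Z)\le(10+4+80+7.5)\,\delta .$$
Every $f(Y_k)$ exceeds $f(Y_0)-\delta$, and the claim follows. ∎

**Lemma 7.** *Let $f$ be $\mu$-strongly convex, with $\mu>0$, and satisfy the bound in A2 on a convex set containing $\mathcal B(X^\star,6r)$. Here $X^\star$ is stationary and $r$ is given by (7). Suppose the current iterate lies in this set and has gap $f(X)-f(X^\star)\le\Delta$. An epoch uses*
$$O\Big(\sqrt{(L/\mu+r)(1+r/\sqrt m)}\Big)$$
*rounds. If they all end as described in Lemma 5, the output lies in the same set and has gap at most $\Delta/2$.*

*Proof.* By strong convexity, any point of the set with gap at most $\Delta$ lies within distance $r$ of $X^\star$. Since $\rho\le\min\{r,\sqrt m\}$, Lemma 6 applies to each stage in turn. If $104\zeta$ stages succeed, the gap falls by at least $104\zeta\delta=\Delta/2$.

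Suppose instead that a stage with initial gap $g$ stalls. Let $Z$ lie a fraction $1/\zeta$ of the way from $Y_0$ to $X^\star$. Then $d(Y_0,Z)\le\rho$ and $f(Z)\le f(Y_0)-g/\zeta$. Lemma 6 gives $g<103\zeta\delta$, so the output has gap at most $g+\delta\le\Delta/2$.

Finally, $K=\lceil\sqrt{(416L/\mu+r)/\zeta+1}\,\rceil$ and $\zeta\le1+r/\sqrt m$. The bound on the number $104\zeta K$ of rounds follows. ∎

In the theorems below, $S$ is an a priori bound on the total number of rounds. We set $\sigma_0=\sigma/S$, where $\sigma\in(0,1)$. With probability at least $1-\sigma$, every round then ends as described in Lemma 5. The total number of iterations is
$$O\big(mS\log n\,\log(nS/\sigma)\big).$$
The notation $\tilde O$ hides powers of $\log(nS/\sigma)$.

### A. Minimizing geodesically convex and smooth functions

**Theorem 1.** *Assume A1 and A2 with $\mu=0$, and let $\kappa_\epsilon=1+R+LR^2/\epsilon$. With probability at least $1-\sigma$, Algorithm 2 returns $X$ with $f(X)-f(X^\star)\le\epsilon$, using*
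$$S=O\Big(\sqrt{\kappa_\epsilon(1+R/\sqrt m)}\,\log(n\kappa_\epsilon)\Big)$$
*rounds. For $m=n$ it makes $\tilde O\big(n\sqrt{\kappa_\epsilon(1+R/\sqrt n)}\big)$ updates, all of rank one. Under A3, its flop count is $\tilde O(n^2)$ times this bound.*

*Proof.* By Lemma 1, $f_\nu$ is $\nu$-strongly convex on $\mathcal B_0$ and satisfies A2 with constant $L+\nu(1+R)$. Let $X_\nu$ minimize $f_\nu$ on $\mathcal B_0$. The inequalities $f(X_\nu)\ge f(X^\star)$ and $f_\nu(X_\nu)\le f_\nu(X^\star)$ give $d(X_\nu,X_0)\le R$, so $X_\nu$ is stationary. In Step 2 we have $6r=6\sqrt{2\vartheta}R<R/3$. Thus $\mathcal B(X_\nu,6r)\subset\mathcal B_0$.

We claim that Step 2 maintains the invariant
$$f_\nu(X)-f_\nu(X_\nu)\le\vartheta\nu R^2 .$$
The Hessian of $f$ is positive semidefinite, so $V\mapsto\operatorname{Hess}f[V,V]^{1/2}$ is a seminorm. Expanding $V$ in its eigenvectors and using A2 gives
$$\operatorname{Hess}f[V,V]\le L\|V\|_1^2\le nL\|V\|_F^2.$$
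Hence $f(X_0)-f(X^\star)\le nLR^2/2$, which gives the invariant initially. After an epoch, with $\nu'=(1-\vartheta/2)\nu$, Lemma 7 gives
$$f_{\nu'}(X)-f_{\nu'}(X_{\nu'})\le f_\nu(X)-f_\nu(X_{\nu'})+\tfrac12(\nu-\nu')R^2\le\tfrac34\vartheta\nu R^2\le\vartheta\nu'R^2 .$$
This proves the claim.

On leaving Step 2,
$$f(X)-f(X^\star)\le f_\nu(X)-f_\nu(X^\star)+\nu R^2/2\le\nu R^2\le\nu_{\rm end}R^2=\epsilon .$$
There are $O(\log(n\kappa_\epsilon))$ epochs, each with condition number at most $\kappa_\epsilon$ and with $r\le R$. Lemma 7 bounds $S$, and Section III-D gives the flop count. ∎

### B. Minimizing geodesically strongly convex and smooth functions

**Theorem 2.** *Assume A1 and A2 with $\mu>0$. Let $\kappa=L/\mu$ and $0<\epsilon\le\mu R^2/2$. With probability at least $1-\sigma$, Algorithm 2 returns $X$ with $f(X)-f(X^\star)\le\epsilon$, using*
$$S=O\Big(\sqrt{\kappa(1+R/\sqrt m)}\,\log(n\kappa)+\sqrt\kappa\,\log\frac{\mu R^2}\epsilon\Big)$$
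*rounds. For $m=n$ it makes*
$$\tilde O\Big(n\sqrt\kappa\,\log\frac{\mu R^2}\epsilon+n^{3/4}\sqrt{\kappa R}\Big)$$
*updates, all of rank one. Under A3, its flop count is $\tilde O(n^2)$ times this bound.*

*Proof.* We first show that
$$R\le6\kappa . \tag{14}$$
Bounds of this type are known [8], [9]; we include a proof that uses only rank-one smoothness. Let $B_0$ be a frame at $X_0$. The matrices $B_0\operatorname{diag}(W,I)B_0^{\mathsf T}$, with $W\in\mathbb P^2$ and $\det W=1$, form a totally geodesic hyperbolic plane of curvature $-1/2$. Its tangent vectors have rank at most two, so the Laplacian of $f$ on this plane is at most $4L$ within $\mathcal B_0$.

Consider the disc of radius $R$ about $X_0$ in this plane. By strong convexity, the outward derivative of $f$ has mean at least $\mu R$ on the boundary. The perimeter of the disc is at least $1/\sqrt2$ times its area. The divergence theorem gives $\mu R/\sqrt2\le4L$, and (14) follows.

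By the proof of Theorem 1, Step 2 ends with gap at most $\vartheta\mu R^2$. It uses $O(\log(n\kappa))$ epochs, each with condition number $O(\kappa+R)=O(\kappa)$. This accounts for the first term of $S$.

In Step 3, the $j$-th epoch has $r_j=2^{-j/2}\sqrt{2\vartheta}R$, for $j=0,1,\dots$. By Lemma 7 and (14), it halves the bound on the gap in $O(\sqrt\kappa+\sqrt{\kappa r_j}\,m^{-1/4})$ rounds. There are $O(\log(\mu R^2/\epsilon))$ such epochs, and the terms involving $r_j$ form a geometric series. This gives the bound on $S$. The remaining claims follow as in Theorem 1. ∎

When $R=d(X_0,X^\star)$, the ratio $R/\sqrt n$ is the root mean square of the logarithms of the eigenvalues of $X_0^{-1}X^\star$. If this ratio is bounded, the total work is $\tilde O(n^3\sqrt\kappa\log(\mu R^2/\epsilon))$, even when a few of those logarithms are of order $\sqrt n$.

### C. Trading full steps for rank-one steps

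The choice $m=n$ is appropriate when a full step costs as much as $n$ rank-one steps. Other cost ratios are covered by smaller $m$.

**Theorem 3.** *Under the hypotheses of Theorem 2 with $1\le m<n$, Algorithm 2 takes in expectation*
$$\tilde O\Big(\sqrt\kappa\,\log\frac{\mu R^2}\epsilon+\frac{\sqrt{\kappa R}}{m^{1/4}}\Big)$$
*full steps. The number of rank-one steps is at most $\tilde O(m)$ times this bound.*

*Proof.* There are $\tilde O(mS)$ iterations, with $S$ as in Theorem 2. Each is a full step with probability $1/(2m)$. ∎

For $m=1$, the curvature factor agrees with that of [5], [7]. For $m=\lceil R^2\rceil<n$, the number of full steps is the Euclidean one up to logarithms. Curvature then affects only the number of rank-one steps, and that number depends on $n$ only through logarithms.

## V. Application to Nonlinear Matrix Equations

Consider the equation
$$\sum_{i=1}^Jc_iA_i^{\mathsf T}\big(A_iXA_i^{\mathsf T}+Q_i\big)^{-1}A_i=X^{-1}, \tag{15}$$
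where $c_i>0$, $Q_i\succeq0$ and $A_iA_i^{\mathsf T}+Q_i\succ0$. With $Q_i=0$ this is the Brascamp–Lieb stationarity equation, which includes Tyler's equation when the $A_i$ are rows. With $A_i=I$ and $\sum_ic_i=2$, it defines a weighted mean of the $Q_i$ for the Stein divergence. Let $\mathcal G(X)$ be the left side of (15) minus the right side.

**Corollary 1.** *Suppose (15) has a solution within distance $R$ of $X_0$, and let $L=\frac12\sum_ic_i$. For $\eta>0$, with probability at least $1-\sigma$,*
$$\tilde O\Big(n\sqrt{(1+R+L^2R^2/\eta^2)(1+R/\sqrt n)}\Big)$$
*rank-one updates produce $X\in\mathbb P^n$ with $\|X^{1/2}\mathcal G(X)X^{1/2}\|_F\le\eta$. If the $A_i$ have $O(n)$ rows in total, the flop count is $\tilde O(n^2)$ times this bound.*

*Proof.* Let
$$f(X)=\sum_ic_i\log\det(A_iXA_i^{\mathsf T}+Q_i)-\log\det X,$$
so that $\operatorname{grad}f=\mathcal G$. The matrices $T_i=B^{\mathsf T}A_i^{\mathsf T}(A_iXA_i^{\mathsf T}+Q_i)^{-1}A_iB$ satisfy $0\preceq T_i\preceq I$. Differentiating twice gives
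$$\operatorname{Hess}f[V,V]=\sum_ic_i\operatorname{tr}\big(T_iV(I-T_i)V\big).$$
In an eigenbasis of $T_i$, with eigenvalues $t_a$, the trace equals $\frac12\sum_{a,b}(t_a+t_b-2t_at_b)V_{ab}^2$. This lies in $[0,\frac12\|V\|_F^2]$.

Hence $f$ is convex and $L$-smooth on all of $\mathbb P^n$, and so $\|\nabla f\|_F^2\le2L(f-\min f)$. Apply Theorem 1 with $m=n$ and $\epsilon=\eta^2/(2L)$. Assumption A3 holds by the Sherman–Morrison formula and the matrix determinant lemma. ∎

## VI. Conclusion

For geodesically smooth and convex problems on the SPD manifold, rank-one updates can be accelerated while the total arithmetic stays within $\tilde O(n^2)$ times the iteration bound. They also replace the distance $R$ in the curvature factor by $R/\sqrt n$. For large $R$ and $n$, this lowers the total work below the known bounds for accelerated full-gradient methods.

The results are asymptotic. The constants have not been optimized, and no numerical experiments are reported. Convexity is essential to the proofs, so the Riccati residual objectives of [1] are covered only on balls where they satisfy A1 and A2. Whether the term $n^{3/4}\sqrt{\kappa R}$ is optimal for methods based on gradient–vector products is not settled here.

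## Appendix A: Proof of Lemma 3

At $X=Y$ we have $C=I$, so $b_{Y,P}(Y)=0$. Let $\phi_j(X)$ be the logarithm of the $j$-th leading principal minor of $B^{-1}XB^{-\mathsf T}$. Then $\phi_j=\sum_{i\le j}\log C_{ii}^2$, and summation by parts gives
$$b_{Y,P}=\sum_{j<n}(p_{j+1}-p_j)\phi_j-p_n\phi_n .$$
Consider the geodesic $\gamma(t)=BCe^{tV}C^{\mathsf T}B^{\mathsf T}$. Since $C$ is lower triangular, $\phi_j(\gamma(t))-\phi_j(X)$ is the logarithm of the $j$-th leading principal minor of $e^{tV}$. This equals
$$t\sum_{i\le j}V_{ii}+\frac{t^2}2\sum_{i\le j<l}V_{il}^2+O(t^3).$$
The first derivative of $b_{Y,P}\circ\gamma$ at zero is therefore $-\langle P,V\rangle$. The second is $\sum_{i<l}(p_l-p_i)V_{il}^2$, which lies between $0$ and $\|P\|_\infty\|V\|_F^2$. ∎

## Appendix B: Proof of Lemma 4

The function $\psi$ is $C^1$ and strongly convex, so $\nabla\psi$ and $\nabla\psi^*$ are continuous inverse maps. Since $\psi$ is homogeneous of degree two, $\langle P,U\rangle=2\psi(P)$, and thus $\psi^*(U)=\psi(P)$. Conjugating $\psi\ge\|\cdot\|_F^2/(2M)$ gives $\psi^*\le M\|\cdot\|_F^2/2$.

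**The Euclidean Hessian.** Since $q$ is even, $\psi$ is smooth away from zero. Differentiate $\frac12(\operatorname{tr}P^q)^{2/q}$ twice in the direction $V$, and discard the nonpositive term that comes from the exponent $2/q\le1$. By Hölder's inequality, the result is at most
$$\|P\|_q^{2-q}\sum_{a+b=q-2}\operatorname{tr}(P^aVP^bV)\le(q-1)\|V\|_q^2 .$$
This is the classical smoothness estimate for Schatten norms [21]. It follows that
$$\|V\|_F^2/M\le\nabla^2\psi(P)[V,V]\le2q\,\psi(V).$$
Since $\nabla^2\psi^*(U)$ is the inverse of $\nabla^2\psi(P)$, taking conjugates gives
$$\tfrac2q\,\psi^*(V)\le\nabla^2\psi^*(U)[V,V]\le M\|V\|_F^2 . \tag{16}$$

**The Riemannian Hessian.** We have $MU=P+m\|P\|_q^{2-q}P^{q-1}$. Thus $U$ and $P$ have the same eigenspaces, and their eigenvalues $\lambda_i$ and $p_i$ are in the same order. By Lemma 1, the derivative of $\Psi$ along a geodesic is $\langle P,\mathcal HV\rangle=\langle P,V\rangle$. Its second derivative is
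$$\nabla^2\psi^*(U)[V,V]+\nabla^2\psi^*(U)[\mathcal HV-V,V]. \tag{17}$$

For skew-symmetric $\Omega$, we have $\nabla\psi^*(e^{t\Omega}Ue^{-t\Omega})=e^{t\Omega}Pe^{-t\Omega}$. Differentiating this identity shows that, on matrices supported on the entries with $\lambda_i\ne\lambda_j$, the map $\nabla^2\psi^*(U)$ multiplies entry $(i,j)$ by $(p_i-p_j)/(\lambda_i-\lambda_j)\ge0$. The matrix $\mathcal HV-V$ is supported on those entries. The last term of (17) is therefore
$$\sum_{\lambda_i\ne\lambda_j}\frac{p_i-p_j}{\lambda_i-\lambda_j}(h_{ij}-1)V_{ij}^2 .$$
By Lemma 1, this lies between $0$ and $\frac12\sum_{i,j}|p_i-p_j|V_{ij}^2\le\|P\|_\infty\|V\|_F^2$. Combining this with (16) completes the proof. ∎
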